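# Optimal learning times in Kelly's horse race and in portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler faces independent, identically distributed rounds with $M$ available bets. He knows only that an informed player could achieve a growth rate of at least $D$. We ask how many rounds he needs to reach an average log-capital of 1. For Laplace's strategy in a horse race, the learning time has been estimated as $(M-1)/(2D)$. We determine the optimum over all strategies, in the worst case over each of four classes of markets. For large $M$ and $e^{-M}\le D\le M^{-1/4}/3$, it is of order

- $\sqrt M/D$ for horse races with fair odds,
- $M^{3/4}/D$ for markets in which every position can be reversed,
- $M/(D\log M)$ for horse races with a track take,
- $M/D$ for general markets.

For fair odds and fixed $D$ we also find the exact constant as $M\to\infty$, and we give an explicit variant of Laplace's rule whose average log-capital never decreases.

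## 1 Introduction

Kelly's analysis of gambling [1] identifies the best growth rate of a capital with the amount of information that the gambler has and the bookmaker lacks. The same principle describes populations that hedge their bets in a fluctuating environment [2, 3]. In both settings the relevant probabilities must first be learned, and one would like to know how long it takes before learning pays.

Despons, Peliti and Lacoste [4] studied this question for a race between $M$ horses with winning probabilities $\mathbf p$ and inverse odds $\mathbf r$. They found that a gambler who follows Laplace's rule of succession loses capital up to a time

$$t^\star\simeq\frac{M-1}{2D_{\rm KL}(\mathbf p\|\mathbf r)}.\tag{1}$$

They also used the odds as a prior, and concluded that this reduces the initial loss but leaves $t^\star$ unchanged. The factor $M$ looks unavoidable, since it comes from the regret $\frac{M-1}{2}\log t$, which is minimax optimal for horse races and for universal portfolios [5, 6, 7]. Regret, however, compares the gambler with an informed player. To make a profit he only needs to predict better than the bookmaker.

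In this paper we optimize the learning time over all strategies, for independent rounds and a known lower bound $D$ on the optimal growth rate. With fair odds, $M$ can be replaced by $\sqrt M$ in (1), whatever the odds are. We then ask which features of the race make this possible. A track take can remove all but a logarithmic part of the improvement. If every position can be reversed, a power-law improvement survives for an arbitrary distribution of returns, with exponent $3/4$. In general markets, the scaling (1) is optimal.

The closest earlier work is in hypothesis testing. Worst-case average log-capital is the criterion of Grünwald, de Heide and Koolen [8], and its long-time rate is studied in [9]. Our exponents have the following precedents.

- Testing a distribution on $M$ points against a known one, at squared Hellinger distance $D$, takes order $\sqrt M/D$ samples [10, 11].
- Comparing two unknown distributions takes order $M^{3/4}/D$ samples when $D$ is small [11, 12].
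- Nearly linear sample sizes occur in tolerant testing [13] and in testing a Gaussian orthant [14].

Two of our lower bounds adapt constructions from [10] and [12]. The testing results do not give our upper bounds. A gambler's advantage is a Kullback–Leibler divergence, and testing at a given such divergence is impossible uniformly in $\mathbf r$ [11]. Moreover, our $M^{3/4}$ bound concerns arbitrary random vectors of returns, with no finite alphabet and no assumption on their covariance.

## 2 Definition of the model

A *market* of dimension $M$ consists of a compact convex set $\mathcal Z\subset\mathbb R^M$ of positions, containing $0$, and a bounded Borel set $\Xi\subset\mathbb R^M$ of returns. We require $1+z\cdot\xi\ge0$ for all $z\in\mathcal Z$ and $\xi\in\Xi$. The gambler knows both sets. The returns $\xi_1,\xi_2,\dots$ are drawn independently from an unknown law $P$ on $\Xi$. A strategy chooses $z_n\in\mathcal Z$ from the previous returns, and its capital is

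$$C_t=\prod_{n=1}^t(1+z_n\cdot\xi_n).$$

Brackets $\langle\cdot\rangle$ denote the average over the returns, and logarithms are natural. The growth rate of a position and the *edge* of $P$ are

$$g(z)=\langle\log(1+z\cdot\xi)\rangle,\qquad \mathcal D(P)=\max_{z\in\mathcal Z}g(z)\ge0.\tag{2}$$

The *learning time* of the market at level $D$ is the least $t$ for which a single strategy achieves

$$\langle\log C_t\rangle\ge1\quad\text{for every }P\text{ with }\mathcal D(P)\ge D.\tag{3}$$

An informed gambler needs about $1/D$ rounds.

**Horse races.** A ticket on horse $x$ costs $r_x\in(0,1]$ and pays 1 if $x$ wins. A position is a vector $w\ge0$ of tickets per unit capital, with stake $\mathbf r\cdot w\le1$. When $x$ wins, the capital is multiplied by $1-\mathbf r\cdot w+w_x$, so that $\xi=e_x-\mathbf r$.

The odds are *fair* if $\sum_xr_x=1$. The possible multipliers are then $b_x/r_x$, with $\mathbf b$ any probability vector, and the edge is $D_{\rm KL}(\mathbf p\|\mathbf r)$. This is the model of [4]. There is a *track take* if $\sum_xr_x>1$.

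**Two-sided markets.** A market is *two-sided* if $\mathcal Z=-\mathcal Z$. For example, let $X$ be the price ratios of $M$ stocks, and let $\mathbf r$ be a constantly rebalanced index with positive weights. Put $\xi=X/(\mathbf r\cdot X)-\mathbf 1$ and $z=\mathbf b-\mathbf r$. Then $C_t$ is the wealth relative to the index. The market is two-sided when portfolios are restricted to $0\le b_i\le2r_i$.

We write $T_{\rm fair}$, $T_{\rm take}$, $T_{\rm sym}$ and $T_{\rm all}$ for the largest learning time at level $D$ among fair races, races with a take, two-sided markets and all markets, each of dimension at most $M$.

Two elementary facts will be used repeatedly. First, the capital can be divided among strategies in proportions $\pi_i$, each part being run separately. By convexity of $\mathcal Z$ this *pooling* is a strategy, and

$$\log C_t\ge\log C_t^{(i)}+\log\pi_i\quad\text{for every }i.\tag{4}$$

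Second, let $P$ be drawn from a finitely supported prior, and let $\hat P_n$ be its posterior mean after $n$ rounds. Conditioning on the past shows that every strategy satisfies

$$\mathbb E\log C_t\le\sum_{n<t}\mathbb E\,\mathcal D(\hat P_n),\tag{5}$$

where $\mathbb E$ averages over both the prior and the returns.

Throughout, $h(\rho)=\rho\log\rho-\rho+1\ge0$, so that $D_{\rm KL}(\mathbf p\|\mathbf q)=\sum_xq_xh(p_x/q_x)$.

## 3 Adaptive strategy for fair odds

Let $n_x$ be the number of wins of horse $x$ in the first $n$ races. Given $\tau>0$, we bet in race $n+1$ according to

$$b_x=\frac{n_x+\tau r_x+n/(2\tau)}{n+\tau+Mn/(2\tau)}.\tag{6}$$

As in the modified Laplace rule of [4], the term $\tau r_x$ represents $\tau$ fictitious races drawn from the odds. The additional count $n/(2\tau)$ protects against horses whose chances the bookmaker has greatly underestimated. The benefit of shrinking many estimates toward a common reference is familiar from Gaussian models [15, 16]. Here it takes the form of an inequality valid in every regime, proved in Appendix A.

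**Theorem 1.** *For all fair odds $\mathbf r$, all $\mathbf p$, all $\tau>0$ and all $n\ge0$, the strategy (6) satisfies*

$$\left\langle\log\frac{C_{n+1}}{C_n}\right\rangle\ge\frac{n}{n+\tau}\left(D_{\rm KL}(\mathbf p\|\mathbf r)-\frac{M}{2\tau}\right).\tag{7}$$

*In particular, if $D_{\rm KL}(\mathbf p\|\mathbf r)\ge D$ and $\tau=M/D$, the average log-capital never decreases, and*

$$\langle\log C_t\rangle\ge\frac{t(t-1)D^2}{4(M+tD)}.\tag{8}$$

For $M=10^4$ and $D=10^{-2}$, the bound (8) exceeds 1 after 20,300 races, whereas (1) is about 500,000. The argument of [4] that a prior cannot change $t^\star$ applies when $t^\star\gg\tau$. The prior used here has a strength comparable to $t^\star$ itself.

### 3.1 Optimality of the strategy

**Theorem 2.** *(a) For fixed $D>0$ and $M\to\infty$,*

$$T_{\rm fair}\sim\sqrt{\frac{2M}{\psi(D)}},\qquad \psi(D)=1+(D-1)e^D.\tag{9}$$

*Uniform odds attain this value asymptotically.*

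*(b) Let $M$ be even, the odds uniform and $D\le1/2$. For every strategy and every $t$, some $\mathbf p$ with edge at least $D$ has*

$$\langle\log C_t\rangle\le\min(4t^2D^2/M,\;2tD).$$

The proof is in Appendix B. Under the assumptions of (b), the whole curve (8) is optimal up to a constant factor for $t\ge2$. The optimal log-capital is quadratic in time until $t\approx M/D$, and linear afterwards. Thus (1) marks the crossover to growth at a rate comparable to Kelly's.

Since $\psi(D)=D^2/2+O(D^3)$, formula (9) reduces to $2\sqrt M/D$ for small edges. By (8), the rule (6) attains this constant.

### 3.2 Extension to an unknown edge

Following Robbins' method of mixtures [17], pool the rules with $\tau=2^jM$, $j\ge0$, in proportions $1/[(j+1)(j+2)]$. If the true edge is $D\in(0,1]$, choose $j$ with $D/2<2^{-j}\le D$. Then (4) and (8) give

$$\langle\log C_t\rangle\ge\frac{t(t-1)D^2}{16(M+tD)}-2\log\left(3+\log_2\frac1D\right).$$

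The square-root dependence on $M$ therefore requires no knowledge of the edge.

## 4 The cost of learning in other markets

**Theorem 3.** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and $e^{-M}\le D\le M^{-1/4}/3$,*

$$T_{\rm fair}\asymp\frac{\sqrt M}{D},\qquad T_{\rm sym}\asymp\frac{M^{3/4}}{D},\qquad T_{\rm take}\asymp\frac{M}{D\log M},\qquad T_{\rm all}\asymp\frac MD.\tag{10}$$

*Here $\asymp$ means equality up to absolute constant factors. The upper bounds remain valid up to $D=1$. The condition $D\ge e^{-M}$ is used only in the upper bound on $T_{\rm take}$.*

For fair races, (8) gives $T_{\rm fair}\le7\sqrt M/D$ when $D\le1$, and Theorem 2(b) gives the lower bound. The other upper bounds are proved in Appendices C and D, and the other lower bounds in Appendix E.

### 4.1 Two-sided markets and the cost of sensing

The strategy observes $2n$ rounds, with $n$ of order $M^{3/4}/D$. In coordinates adapted to $\mathcal Z$, it computes the direction

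$$u=\Big(I+\sum_{j=1}^n\xi_j\xi_j^{\mathsf T}\Big)^{-1}\sum_{j=n+1}^{2n}\xi_j.\tag{11}$$

It then has only one number left to learn, the size of its position along $u$. In the stock market of Section 2, it beats the index in the sense of (3) within $O(M^{3/4}/D)$ periods, for every law of the price ratios with edge at least $D$.

The matching lower bound is a sensing problem. A sensor shows one of $M$ signals, or none, and each signal is followed by an even-money race between two horses. Rare signals predict the winner, while frequent signals are useless. The gambler does not know which signals are the rare ones, and this raises the exponent to $3/4$.

### 4.2 Races with a track take

With fair odds, a noisy estimate can be exploited with a small stake, because its errors cancel to first order. A take prevents this cancellation. In the example of Appendix E, a take of order $\sqrt D$ already forces the gambler to wait for a horse with an exceptional record.

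The upper bound exploits such records, by buying tickets in proportion to a high-order factorial moment of the number of wins. In general markets even this logarithmic saving is unavailable.

### 4.3 Limitations

The times in (10) are worst cases over each class, and a particular market may be much easier. They concern the average log-capital and do not control its fluctuations. The constants outside the fair case have not been optimized, and $M_0$ is very large in the argument for the track take.

## 5 Conclusion

The time at which learning becomes profitable depends on which bets are available, as well as on their number. The time $M/D$ associated with Laplace's rule is optimal for general markets. With fair odds or reversible positions, profit comes earlier by a power of $M$.

Two questions remain open here. One is the learning time of unrestricted long-only portfolios measured against the equally weighted index, a market that is not two-sided. The other is the analogue of (9) for the correlated races of [4].

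## Appendix A. Average log-capital for fair odds

The case $n=0$ of (7) is trivial. Let $n\ge1$, fix a horse with $p_x>0$, and drop its index. Put

$$\eta=\frac n{n+\tau},\qquad \alpha=\tau r+\frac n{2\tau},\qquad r'=\frac{\alpha+1/2}{\tau}.$$

Let $f(p)=\langle\log(N+\alpha)\rangle$ with $N\sim{\rm Bin}(n,p)$, and let $N'\sim{\rm Bin}(n-1,p)$. The inequality $\log(1+1/y)\ge1/(y+1/2)$ and Jensen's inequality give

$$f'(p)=n\left\langle\log\Big(1+\frac1{N'+\alpha}\Big)\right\rangle\ge\frac n{np+\tau r'}.$$

Integrating from $0$, we obtain $f(p)\ge\log\alpha+\log(1+np/(\tau r'))$. By the weighted arithmetic–geometric mean inequality,

$$\alpha=\tau[(1-\eta)r+\eta r']\ge\tau r\Big(\frac{r'}r\Big)^\eta,\qquad 1+\frac{np}{\tau r'}=\frac{1-\eta+\eta p/r'}{1-\eta}\ge\frac{(p/r')^\eta}{1-\eta}.$$

Hence $f(p)\ge\log[(n+\tau)r]+\eta\log(p/r)$. The denominator of (6) equals $(n+\tau)(1+\eta M/(2\tau))$, so

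$$\left\langle\log\frac{b_x}{r_x}\right\rangle\ge\eta\log\frac{p_x}{r_x}-\frac{\eta M}{2\tau}.$$

Multiplying by $p_x$ and summing proves (7). The bound (8) follows from $\sum_{n<t}n/(n+\tau)\ge t(t-1)/[2(t+\tau)]$. ∎

## Appendix B. Exact learning time for fair odds

**Upper bound in Theorem 2(a).** Take any fair odds and any finitely supported prior on $\{\mathbf p:D_{\rm KL}(\mathbf p\|\mathbf r)\ge D\}$. Let $\mathbf q^n$ be the posterior mean after $n$ races. Betting $\mathbf q^n$ yields the average growth $g_n=\mathbb E D_{\rm KL}(\mathbf q^n\|\mathbf r)\ge0$. Since $\mathbf q^n$ is the conditional mean of both $\mathbf p$ and $\mathbf q^{n+1}$,

$$\delta_n:=\mathbb E D_{\rm KL}(\mathbf p\|\mathbf q^n)\ge D-g_n,\qquad g_{n+1}-g_n=\mathbb E D_{\rm KL}(\mathbf q^{n+1}\|\mathbf q^n).$$

Condition on the first $n$ races. Write $\mathbb E_n$ for the conditional mean and $\mathbf q=\mathbf q^n$, and discard horses with $q_x=0$. Define

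$$a_{xy}=\frac{\mathbb E_n[p_xp_y]}{q_xq_y},\qquad v_x=\mathbb E_n\Big[p_x\log\frac{p_x}{q_x}\Big]\ge0.$$

Jensen's inequality, under the posterior reweighted by $p_x/q_x$, gives $v_x\le q_x\log a_{xx}$. If $y$ wins the next race, $q_x$ becomes $q_xa_{xy}$. Since $h$ increases on $[1,\infty)$ and $h(e^v)=\psi(v)$, keeping only the diagonal terms gives

$$\mathbb E_nD_{\rm KL}(\mathbf q^{n+1}\|\mathbf q)=\sum_{x,y}q_xq_yh(a_{xy})\ge\sum_xq_x^2\,\psi(v_x/q_x).$$

Now $\psi(v)=\sum_{k\ge2}(k-1)v^k/k!$, and Hölder's inequality gives

$$\Big(\sum_xv_x\Big)^k\le M\Big(\sum_xq_x\Big)^{k-2}\sum_xv_x^kq_x^{2-k}.$$

Therefore $\sum_xq_x^2\psi(v_x/q_x)\ge\psi(\sum_xv_x)/M$. Averaging, and using the convexity of $\psi$ on $[0,\infty)$, we find

$$g_{n+1}-g_n\ge\psi(\delta_n)/M.\tag{B.1}$$

For any $0<\epsilon<D$, it follows that $g_n\ge\min\{\epsilon,\ n\psi(D-\epsilon)/M\}$, whatever the prior.

To obtain a single rule for race $n+1$, fix $\zeta\in(0,1)$ and consider the compact convex set of rules with $\mathbf b\ge\zeta\mathbf r$. The average growth is continuous and concave in the rule, and affine in the prior. The minimax theorem [18] therefore allows us to exchange the maximum over rules with the infimum over priors. Against a given prior, the rule $(1-\zeta)\mathbf q^n+\zeta\mathbf r$ earns at least $g_n+\log(1-\zeta)$.

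For $t=O(\sqrt M)$ and large $M$, we thus obtain a strategy with

$$\langle\log C_t\rangle\ge\binom t2\frac{\psi(D-\epsilon)}M+t\log(1-\zeta)$$

for every $\mathbf p$ with edge at least $D$. Taking $\zeta=1/M$, and then $\epsilon$ arbitrarily small, proves the upper bound.

**Lower bound in Theorem 2(a).** Take uniform odds, and let $\mathbf p$ be uniform on a random set of $k=\lfloor Me^{-D}\rfloor$ horses. Its edge is $\log(M/k)\ge D$. Suppose that $j\le n$ distinct winners have been seen. The posterior mean gives each of them probability $1/k$, and is constant on the other horses. For $n=O(\sqrt M)$, its edge is

$$\frac jMh\Big(\frac Mk\Big)+\Big(1-\frac jM\Big)h\Big(\frac{1-j/k}{1-j/M}\Big)\le\frac nM\big(\psi(D)+o(1)\big),$$

where we used $h(\rho)\le(\rho-1)^2$ in the second term. Inequality (5) completes the proof.

**Proof of Theorem 2(b).** We use Paninski's prior [10]. Pair the horses, and give the $i$-th pair the probabilities $(1\pm\epsilon\sigma_i)/M$, with independent uniform signs $\sigma_i$ and $\epsilon^2=2D$. The edge lies between $D$ and $2D$, so $\langle\log C_t\rangle\le2tD$ for all these races.

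Let $\bar P$ be the law of the $t$ winners averaged over the prior, and let $\sigma'$ be an independent copy of $\sigma$. Since $C_t\,\mathbf r^{\otimes t}$ is a probability distribution, the inequalities of Gibbs and Jensen give

$$\mathbb E\log C_t\le D_{\rm KL}(\bar P\|\mathbf r^{\otimes t})\le\log\sum\frac{\bar P^2}{\mathbf r^{\otimes t}}=\log\mathbb E\Big(1+\frac{2\epsilon^2}M\sum_{i=1}^{M/2}\sigma_i\sigma_i'\Big)^t.$$

By $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$, this is at most $t^2\epsilon^4/M=4t^2D^2/M$. ∎

## Appendix C. Upper bounds for general and two-sided markets

We first need a version of Cover's strategy [5] with a waiting period. Its analysis uses the contraction argument of Blum and Kalai [19].

**Lemma.** *If $\mathcal Z$ has dimension $d$, then for each $t$ there is a strategy with $\langle\log C_t\rangle\ge t\,\mathcal D(P)/2-d\log2$ for every $P$.*

*Proof.* Let $\nu$ be the uniform probability on $\mathcal Z$, and let $f_j(z)=1+z\cdot\xi_j$. For $S\subset\{1,\dots,t\}$ put $Z_S=\int\prod_{j\in S}f_j\,d\nu$, and write $Z_n$ when $S=\{1,\dots,n\}$.

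Cover's position in round $n+1$ is the mean of $z$ under the weight $\prod_{j\le n}f_j\,d\nu$. It multiplies the capital by $Z_{n+1}/Z_n$. Watching for $N$ rounds and then taking these positions gives the capital $Z_t/Z_N$. Pool these strategies with weights given by the law $N\sim{\rm Bin}(t,1/2)$. By concavity, the average log-capital is at least $\langle\log Z_t\rangle-\mathbb E_N\langle\log Z_N\rangle$.

For any $z^*\in\mathcal Z$, restricting the integral to $(\mathcal Z+z^*)/2$ gives

$$Z_t\ge2^{-d}\int\prod_{j\le t}\frac{f_j(z)+f_j(z^*)}2\,d\nu(z)=2^{-d}\,2^{-t}\sum_SZ_S\prod_{j\notin S}f_j(z^*).$$

The choice $z^*=0$ shows that $Z_t\ge2^{-d-t}$, so all the averages $\langle\log Z_n\rangle$ are finite. Now take $z^*$ optimal. Apply Jensen's inequality to the average over $S$, and note that $Z_S$ has the law of $Z_{|S|}$. This gives

$$\langle\log Z_t\rangle\ge-d\log2+\mathbb E_N\langle\log Z_N\rangle+t\,\mathcal D(P)/2.\qquad∎$$

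The lemma gives $T_{\rm all}\le\lceil2(M+1)/D\rceil$.

We will also apply it to segments. For a vector $u$, let $\Gamma(u)\ge0$ be the maximum of $g$ on $\mathcal Z\cap\{\theta u:\theta\ge0\}$. Once $u$ has been chosen, $2n$ further rounds yield a conditional average log-capital of at least

$$n\,\Gamma(u)-1.\tag{C.1}$$

**Two-sided markets.** Project the returns on the span of $\mathcal Z$. John's theorem [20] states that a symmetric convex body of dimension $d$ lies between some centered ellipsoid and its dilation by $\sqrt d$. After a linear change of coordinates, $\mathcal Z$ therefore contains the unit ball and lies in the ball of radius $\sqrt M$. Symmetry gives $|z\cdot\xi|\le1$ on $\mathcal Z$, and hence $|\xi|\le1$.

Let $D\le1$ and $n=\lceil160\lambda M^{3/4}/D\rceil$, where $\lambda\ge16$ is an absolute constant fixed below. Put

$$m=n\langle\xi\rangle,\qquad\Sigma=n\langle\xi\xi^{\mathsf T}\rangle,\qquad A=\Big(I+\sum_{j\le n}\xi_j\xi_j^{\mathsf T}\Big)^{-1}.$$

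We show that the direction (11) satisfies $n\langle\Gamma(u)\rangle\ge2$. By (C.1), this gives $T_{\rm sym}\le4n$.

*Step 1: the signal.* Let $z^*$ be optimal, $K=nD$ and $y=z^{*\mathsf T}\Sigma z^*$. Since $\log(1+v)\le v-v^2/4$ on $[-1,1]$, we have $m\cdot z^*\ge K+y/4$. By Cauchy–Schwarz,

$$J:=m^{\mathsf T}(I+\Sigma)^{-1}m\ge\frac{(K+y/4)^2}{M+y}\ge\min\Big(\frac{K^2}M,\frac K4\Big)\ge40\lambda\sqrt M.$$

Put $J'=m^{\mathsf T}Am$ and $v=(I+\Sigma)^{-1}m$. Then $J^2\le J'\,v^{\mathsf T}A^{-1}v$ and $\langle v^{\mathsf T}A^{-1}v\rangle=J$. By Markov's inequality, $J'\ge J/4$ with probability at least $3/4$.

*Step 2: the noise.* Let $\Theta$ be the Frobenius norm of $A^{1/2}(I+\Sigma)A^{1/2}$. We claim that

$$\langle\Theta^2\rangle\le25M.\tag{C.2}$$

The proof is a two-point version of the leave-one-out argument for ridge regression [21]. Let $X$ be the matrix with rows $\xi_1,\dots,\xi_{n+2}$, and let $H=X(I+X^{\mathsf T}X)^{-1}X^{\mathsf T}$. This matrix has rank at most $M$ and eigenvalues in $[0,1]$, so $\sum_{i,j}H_{ij}^2\le M$. By exchangeability, $\langle H_{n+1,n+2}^2\rangle\le M/n^2$.

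Let $G$ be the $2\times2$ matrix with entries $\xi_{n+i}^{\mathsf T}A\xi_{n+j}$. By the Woodbury identity, the corresponding block of $H$ is $I-(I+G)^{-1}$. Thus $H_{n+1,n+2}=G_{12}/\det(I+G)$. Since $G_{11},G_{22}\le1$, the determinant is at most 4. Consequently

$$\langle{\rm tr}(A\Sigma A\Sigma)\rangle=n^2\langle G_{12}^2\rangle\le16M.$$

Together with ${\rm tr}A^2\le M$ and Minkowski's inequality, this proves (C.2).

It follows that $\Theta\le10\sqrt M$ with probability at least $3/4$. By Step 1, the event $J'\ge\lambda\Theta$ has probability at least $1/2$.

*Step 3: the position.* Condition on $A$ in this event. The last sum in (11) has mean $m$ and covariance at most $\Sigma$. Hence $m\cdot u$ has mean $J'$ and variance at most $m^{\mathsf T}A\Sigma Am\le J'\Theta$. Likewise, $Q=u^{\mathsf T}(I+\Sigma)u$ has mean at most $J'\Theta+\Theta^2\le2J'\Theta$.

By the inequalities of Chebyshev and Markov, with conditional probability at least $1/2$ we have both $m\cdot u\ge J'/2$ and $Q\le8J'\Theta$. The position $z=u/(2\sqrt Q)$ satisfies $|z|\le1/2$ and $z^{\mathsf T}\Sigma z\le1/4$. Using

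$$\log(1+v)\ge v-v^2\qquad(v\ge-1/2),\tag{C.3}$$

we obtain $ng(z)\ge\sqrt{\lambda/128}-1/4$. This happens with probability at least $1/4$, and $\Gamma\ge0$ always. Thus $n\langle\Gamma(u)\rangle\ge2$ for $\lambda=10^4$. ∎

## Appendix D. Upper bound for races with a track take

Let $e^{-M}\le D\le1$, with $M$ larger than an absolute constant. Put

$$L=10^{-5}\log M,\qquad n=\Big\lceil\frac{16M}{DL}\Big\rceil,\qquad s=\frac1{nL}.$$

Then $Ms\le D/16$, $s\le1/n$ and $n\ge50L$. We list at most $4M$ strategies, none depending on $\mathbf p$, each lasting at most $3n$ races. We show that for every $\mathbf p$ with edge at least $D$, one of them reaches an average log-capital of $2\log M$. Pooling them equally then gives $T_{\rm take}\le3n$, by (4).

*Step 1: long shots.* The first strategy holds $w_x=s/[r_x(1+Ms)]$ for $n$ races. Its growth rate is at least $\ell-Ms$, where $\ell=\sum_xp_x\log(1+s/r_x)$. It succeeds if $\ell\ge D/2$, so assume that $\ell<D/2$.

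Consider the higher prices $r_x+s$. Replacing $w_x$ by $w_xr_x/(r_x+s)$ preserves the stake, and divides the multiplier of horse $x$ by at most $1+s/r_x$. The edge at the higher prices is therefore at least $D/2$. Any position admissible at these prices is admissible at the true ones, where it does at least as well.

We design the remaining strategies for the higher prices, and rename them $r_x$. Thus $s\le r_x\le2$. Put $\rho_x=p_x/r_x$.

*Step 2: single horses.* For each $x$, include the strategy (C.1) with $u=e_x$. If $\rho_x>1$, then $\Gamma(e_x)$ is the divergence between Bernoulli laws of parameters $p_x$ and $r_x$, which is at least $r_xh(\rho_x)$. One of these strategies succeeds unless

$$r_xh(\rho_x)\le\frac{3\log M}n\quad\text{whenever }\rho_x>1.\tag{D.1}$$

Assume (D.1) from now on.

*Step 3: the stake.* For $0\le\gamma\le1/2$, define

$$\kappa_x=\max_{w\ge0}\big[p_x\log(1-\gamma+w)-r_xw+p_x\gamma\big]=\begin{cases}r_x[\gamma(\rho_x-1)+h(\rho_x)],&\rho_x\ge1-\gamma,\\ p_x[\gamma+\log(1-\gamma)],&\rho_x<1-\gamma.\end{cases}$$

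The expression being maximized is at most $(p_x-r_x)w$, so $\kappa_x\le0$ when $\rho_x<1$.

Let $\mathcal G$ consist of $0$ and the powers of 2 in $(D/16,1/2]$. It has at most $2M$ elements, because $D\ge e^{-M}$. We claim that some $\gamma\in\mathcal G$ satisfies

$$\sum_x\kappa_x\ge D/8.\tag{D.2}$$

By concavity, half of an optimal position has growth rate at least $D/4$, and its stake $\gamma_0$ is at most $1/2$. If $\gamma_0\le D/8$, take $\gamma=0$. Inserting this position gives $\sum_x\kappa_x\ge D/4-\gamma_0\ge D/8$. Otherwise, shrink the position by a factor at most 2 so that its stake $\gamma$ belongs to $\mathcal G$. Then $\sum_x\kappa_x$ is at least its growth rate, which is at least $D/8$.

*Step 4: the bets.* For each $\gamma\in\mathcal G$, include the strategy that watches $n$ races and then applies (C.1) to the direction

$$u_x=a_x\,\frac{\binom{n_x}{k_x}}{\binom n{k_x}r_x^{k_x}},\qquad a_x=\max\big(\gamma,\sqrt{s/r_x}\big),\qquad k_x=\lceil4/a_x\rceil.$$

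Fix $\gamma$ satisfying (D.2), and drop the index $x$ where possible. Since $a\le1$, we have $4\le ak\le5$. It follows that $k^2\le25nLr\le n^2$, so $u$ is well defined. Its mean is $\bar u=a\rho^k$.

To bound its second moment, let $S,S'$ be independent uniform $k$-subsets of the $n$ races. For $p>0$ we have $\langle u^2\rangle=a^2\rho^{2k}\,\mathbb E\,p^{-|S\cap S'|}$. Expand $p^{-|S\cap S'|}=\sum_{U\subset S\cap S'}(1/p-1)^{|U|}$, and use $\mathbb P(U\subset S')\le(k/n)^{|U|}$. This gives

$$\langle u^2\rangle\le a^2\rho^k\Big(\rho+\frac k{nr}\Big)^k,\tag{D.3}$$

which also holds for $p=0$.

For $\rho\ge1$ we have $h(\rho)\ge\frac12\log^2\rho$. By (D.1) and $k^2\le25nLr$,

$$\Big(\max(\rho,1)+\frac k{nr}\Big)^{2k}\le\exp\big(10\sqrt{6L\log M}+50L\big)\le R:=M^{1/10}.\tag{D.4}$$

We will control the mean profit and the risk of this direction, measured by

$$\mu=\sum_x(p_x-r_x)u_x,\qquad V=\sum_xp_x(u_x-\gamma)^2.$$

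Put $\Delta_x=p(a-\bar u)^2$ if $\rho<1$ and $\Delta_x=0$ otherwise. Let $\Delta=\sum_x\Delta_x$.

*Step 5: the mean profit.* Every horse satisfies

$$(p-r)\bar u\ge\kappa-s+\Delta_x/200.\tag{D.5}$$

There are four cases. We use $(1-\rho)\rho^{k-1}\le1/k$ for $0\le\rho\le1$.

1. If $\rho\ge1$, then $(p-r)\bar u\ge r[a(\rho-1)+ak(\rho-1)^2]\ge\kappa$, since $h(\rho)\le(\rho-1)^2$.

2. If $\rho<1$ and $a>\gamma$, then $ra^2=s$. Hence $(r-p)\bar u\le ra/k\le s/4$, while $\kappa\le0$ and $\Delta_x\le s$.

3. If $a=\gamma$ and $\rho<1-\gamma$, then $(r-p)\bar u\le p\gamma/k\le p\gamma^2/4$, while $\kappa\le-p\gamma^2/2$ and $\Delta_x\le p\gamma^2$.

4. If $a=\gamma$ and $0<y:=1-\rho\le\gamma$, then $\gamma(1-\rho^k)\ge\gamma ky/(1+ky)\ge4y/5$. Also $h(\rho)=\sum_{j\ge2}y^j/[j(j-1)]\le2y^2/3$, because $y\le1/2$. Therefore
$$(p-r)\bar u-\kappa=r[\gamma y(1-\rho^k)-h(\rho)]\ge\tfrac2{15}ry^2,$$
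while $\Delta_x\le25ry^2$.

Summing (D.5) and using (D.2), we obtain

$$\langle\mu\rangle\ge D/16+\Delta/200.\tag{D.6}$$

*Step 6: the risk.* By (D.3) and (D.4),

$$p\,{\rm Var}(u)\le\frac{a^2k^2}n\rho^{k+1}\Big(\rho+\frac k{nr}\Big)^{k-1}\le\frac{25R}n,\qquad p(a-\gamma)^2\le\rho s\le\frac Rn.$$

For $\rho\ge1$, the inequality $h(\rho)\ge(\rho-1)^2/(2\rho)$ and (D.1) give

$$p(\bar u-a)^2\le25\rho^{2k-2}p(\rho-1)^2\le50\rho^{2k}rh(\rho)\le\frac{150R\log M}n.$$

Since $\langle(u-\gamma)^2\rangle\le{\rm Var}(u)+2(\bar u-a)^2+2(a-\gamma)^2$, it follows that

$$\langle V\rangle\le2\Delta+\frac{400MR\log M}n.\tag{D.7}$$

*Step 7: the growth rate.* Fix a realization of $u$ with $\mu>0$, and put $B=\mathbf p\cdot u$. Then $\mu\le B$, $\mathbf r\cdot u\le B$ and $B\le\frac12+\sqrt V$. The profit $u_x-\mathbf r\cdot u$ in the next race has mean $\mu$ and second moment at most $V+\mu B$.

For $\theta=\mu/[2(V+\mu B)]$, the position $\theta u$ has stake at most $1/2$. By (C.3),

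$$\Gamma(u)\ge\Gamma_0:=\frac{\mu^2}{4(V+\mu B)},\qquad\Gamma_0\le\frac14.$$

Solving for $\mu$ gives $\mu\le2\sqrt{\Gamma_0V}+4\Gamma_0B\le4\sqrt{\Gamma_0V}+2\Gamma_0$. Hence $\mu\le4\sqrt{\Gamma V}+2\Gamma$, and this also holds when $\mu\le0$. Averaging and applying Cauchy–Schwarz, we get

$$\langle\Gamma\rangle\ge\min\Big(\frac{\langle\mu\rangle}4,\ \frac{\langle\mu\rangle^2}{64\langle V\rangle}\Big).$$

Inequalities (D.6) and (D.7) now give, for absolute constants $c,c'>0$,

$$n\langle\Gamma\rangle\ge c\min\Big(nD,\ \frac{(nD)^2}{MR\log M}\Big)\ge c'\frac{M^{9/10}}{\log^3M}.$$

For large $M$ this exceeds $2\log M+1$, so the strategy succeeds by (C.1). ∎

## Appendix E. Lower bounds

The classes of markets increase with $M$, so we may assume that $M$ is a large multiple of 12. Let $D\le M^{-1/4}/3$. In each case we construct a prior on laws with edge at least $D$, and show that the right side of (5) is less than 1. The edge is convex in $P$, so $\mathcal D(\hat P_n)$ never exceeds the largest edge in the prior.

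**General markets.** Take $\mathcal Z=[0,1]^M$ and $\Xi=\{0,\pm e_1,\dots,\pm e_M\}$. Choose a uniformly random set $S$ of $M/4$ indices, and put $\omega=4D/(M\log2)$. Let

$$P(e_i)=\omega,\qquad P(-e_i)=2\omega\,\mathbf 1_{\{i\notin S\}},$$

with the remaining mass at $0$. The edge is exactly $D$.

The posterior of $S$ is uniform among sets that avoid the indices at which a loss has been seen. If at most $M/2$ losses have been seen, every index belongs to $S$ with posterior probability at most $1/2$. Then $\hat P_n(-e_i)\ge\hat P_n(e_i)$ for all $i$, and $\mathcal D(\hat P_n)=0$.

Let $n<t\le1/(20\omega)$. Markov's inequality, applied to 2 raised to the number of losses, shows that more than $M/2$ losses occur with probability at most $2^{-M/2}e^{2M\omega t}\le e^{-M/5}$. The right side of (5) is thus at most $tDe^{-M/5}<1$. Hence

$$T_{\rm all}>\frac{M\log2}{80D}.$$

**Two-sided markets.** We adapt the use of heavy and light symbols in two-sample testing [12]. Keep $\Xi$ and take $\mathcal Z=[-1,1]^M$. Put $\epsilon=M^{-1/4}\le1/4$ and $\omega=D/(M\epsilon\log2)$. Choose a uniformly random set $S$ of $M/2$ indices and independent uniform signs $\sigma_i$. Let

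$$P(\pm e_i)=\omega\quad(i\notin S),\qquad P(\sigma_ie_i)=2\epsilon\omega,\quad P(-\sigma_ie_i)=0\quad(i\in S).$$

These masses sum to at most $2M\omega\le1$, and the rest is placed at $0$. The edge is exactly $D$.

The posterior weight of $S$ is proportional to $\prod_{i\in S}v_i$, where

- $v_i=1$ if $i$ has not been seen,
- $v_i=\frac12(2\epsilon)^j\le\epsilon$ if it has been seen $j\ge1$ times with the same sign,
- $v_i=0$ if both signs have been seen.

Suppose that at most $M/4$ nonzero returns have occurred, and let $i$ be a seen index. In any set containing $i$, we can exchange $i$ for an unseen index outside the set in at least $M/4$ ways. Each resulting set arises in at most $M/2$ ways, and the original weight is $v_i$ times the new one. The posterior probability that $i\in S$ is therefore at most $2v_i\le2\epsilon\le1/2$.

It follows that $a=\hat P_n(e_i)$ and $b=\hat P_n(-e_i)$ satisfy $|a-b|\le4\epsilon^2\omega$ and $a+b\ge\omega$. The contribution of $i$ to the edge is

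$$\max_{|z|\le1}\,[a\log(1+z)+b\log(1-z)]\le\frac{(a-b)^2}{a+b}\le16\epsilon^4\omega.$$

Unseen indices contribute nothing, by symmetry. Thus $\mathcal D(\hat P_n)\le16\omega$.

For $n<t\le1/(40\omega)$, more than $M/4$ nonzero returns occur with probability at most $2^{-M/4}e^{M/20}\le e^{-M/10}$. The right side of (5) is at most $2/5+tDe^{-M/10}<1$. Hence

$$T_{\rm sym}>\frac{M^{3/4}\log2}{40D}.$$

**Races with a take.** Put $\beta=3\sqrt{D/2}\le1/2$ and $r_x=(1+\beta)/M$. Divide the horses into triples, and independently choose one horse uniformly in each triple. Chosen horses win with probability $(1+2\beta)/M$, and the others with probability $(1-\beta)/M$.

Backing all the chosen horses equally is a bet with price $(1+\beta)/3$ and winning probability $(1+2\beta)/3$. By Pinsker's inequality, the edge is at least $2\beta^2/9=D$. It is at most the edge at the fair prices $1/M$, which is at most $2\beta^2=9D$.

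Within a triple, the posterior probability $\pi_x$ that $x$ was chosen is proportional to $\chi^{n_x}$, where $\chi=(1+2\beta)/(1-\beta)\le e^{6\beta}$. The posterior mean of $p_x$ exceeds $r_x$ only if $\pi_x>2/3$. For a fixed other member $y$ of the triple, this requires $\chi^{n_x-n_y}>2$, and hence $n_x-n_y>1/(9\beta)$.

Take $\theta=36\beta\log M$, so that $\beta\le\theta\le1$ for large $M$. Since $e^{\pm\theta}\le1\pm\theta+\theta^2$, every law in the prior satisfies

$$\big\langle e^{\theta(n_x-n_y)}\big\rangle\le\exp\Big(\frac{3n(\theta\beta+\theta^2)}M\Big)\le\exp\Big(\frac{6n\theta^2}M\Big).$$

For $n<t\le M/(35000\,D\log M)$, the right side is at most $M$. By Markov's inequality, $n_x-n_y>1/(9\beta)$ has probability at most $M^{-3}$.

With probability at least $1-M^{-2}$, no horse therefore has a posterior mean above its price, and then $\mathcal D(\hat P_n)=0$. The right side of (5) is at most $9tD/M^2<1$. Hence

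$$T_{\rm take}>\frac{M}{35000\,D\log M}.$$

This completes the proof of Theorem 3. ∎
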